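# Exact Phase Diagram of Multi-class Clustering with Anisotropic Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the clustering of $n$ points from a mixture of $r$ Gaussians in dimension $d$, in the limit $n/d\to\alpha$, when the noise and the cluster centers have general known covariance matrices. Our main theorem gives the limiting accuracy of the best estimator, and that of a polynomial-time algorithm using no labels. Both are read from one curve, computed from the signal-to-noise spectrum, and there is no gap between them exactly when this curve is monotone. We prove that it is monotone for every spectrum if and only if $r\le4$. For $r\ge5$, it is monotone whenever the signal carried per unit of log-eigenvalue is at most $r/(r-4)$, however large the total separation. Power-law spectra with exponent one show that this constant is sharp. Anisotropy also produces phases absent from the predicted isotropic diagram. For every $r\ge5$ a gap can open strictly above the spectral threshold, and for large $r$ it can open and close arbitrarily many times as the sample size grows.

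## 1 Introduction

When the number of samples is comparable to the dimension, cluster centers cannot be estimated consistently. Two questions then arise: how accurately can the points be clustered, and does an efficient algorithm reach that accuracy?

For isotropic Gaussian mixtures, Lesieur et al. [17] predicted the answer by the cavity method. Message passing should be optimal when $r\le4+2\sqrt\alpha$. With more clusters it should fail in a single window, ending at the spectral threshold.

Data are rarely isotropic. Typically some directions are much less noisy than others, and the separation between clusters is spread over many scales. In this work we determine the phase diagram for an arbitrary bounded signal-to-noise spectrum and any fixed number of clusters.

**Main contributions**

- We compute the optimal clustering accuracy, and the accuracy of a spectrally initialized message passing algorithm (Theorem 1).
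- We give a necessary and sufficient condition on the spectrum for the two to agree. It always holds for $r\le4$. For $r\ge5$ we give two explicit sufficient conditions with sharp constants (Theorem 2).
- We show that gaps can occur above the spectral threshold, and that there can be arbitrarily many of them (Propositions 5 and 6).

There are two technical obstacles. First, the order parameter is a matrix, and it could break the symmetry between clusters. We exclude this by comparing a matrix Gaussian channel with the scalar channels at its eigenvalues. Second, an expansion at the uninformative fixed point cannot detect a gap that opens far from it. We therefore prove a global second-order inequality for the $r$-class Gaussian channel (Proposition 3).

### Related work

**Isotropic mixtures.** Banks et al. [2] bound the information-theoretic threshold by moment methods. Low-degree lower bounds for many clusters appear in [4, 10]. Phases in which weak recovery is easy but message passing is suboptimal were identified for other inference problems in [24].

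**Anisotropic mixtures and matrix estimation.** The works [7, 14] obtain optimal error exponents as the separation diverges, and [8] treats two clusters with unknown covariance. In our regime the separation is bounded and the error has a nonzero limit. The closest results are the rank-one theories for heteroscedastic noise in [3, 26], which correspond to two clusters. In higher rank, [6, 12, 18] express the mutual information of related models as an optimization over matrices. These formulas do not by themselves give the clustering accuracy or decide whether a gap exists.

**The scalar channel.** Concavity of the function $m$ defined below is known for $r=2$ [9]. For $r=3,4$, the weaker bound $m(s)<s$ is a key step in [21, 25]. Proposition 3 gives concavity in both cases, and an inequality for every larger $r$.

**Techniques.** We use the Aizenman–Sims–Starr scheme [1] with a small side channel, as in [16, 18]. Spectral initialization of message passing was analyzed in [20]. We use the auxiliary two-phase iteration of [19].

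**Notation**

- $\|\cdot\|$ is the Euclidean or Frobenius norm. Scalar functions act on symmetric matrices through their eigenvalues.
- $\mathcal V=\{x\in\mathbb R^r:\sum_ax_a=0\}$ has dimension $D=r-1$, and $\bar e_a=e_a-\mathbf 1/r$. Covariances and orthogonal maps in label space act on $\mathcal V$.
- $z,Z$ and their primed versions denote independent standard Gaussians.

### 1.1 Model set-up

**Assumption 1 (Data).** Fix $r\ge2$, and let $K\succ0$ and $\Gamma\succeq0$ be known $d\times d$ matrices. Draw $\theta_1,\dots,\theta_r$ independently from $\mathcal N(0,\Gamma/d)$ and set $\mu_a=\theta_a-r^{-1}\sum_b\theta_b$. The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform on $[r]$. We observe only $x_i=\mu_{\sigma_i}+K^{1/2}z_i$.

**Assumption 2 (Spectrum).** We have $n/d\to\alpha\in(0,\infty)$. The eigenvalues $\lambda_1,\dots,\lambda_d$ of $K^{-1/2}\Gamma K^{-1/2}$ are uniformly bounded, and their empirical law converges to $\pi\ne\delta_0$.

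After whitening and rotating, the data matrix is
$$X=d^{-1/2}UW^\top+Z,$$
where $U$ has rows $u_i=\bar e_{\sigma_i}$ and $W$ has independent rows $w_j\sim\mathcal N(0,\lambda_jI)$ in $\mathcal V$. The accuracy $\operatorname{Acc}(\hat\sigma)$ is the fraction of correct labels, maximized over permutations of $[r]$.

The *signal measure* is $\Pi(d\lambda)=\lambda\,\pi(d\lambda)$. Its total mass $\rho$ is half the limiting squared Mahalanobis distance between two centers. The spectrum enters through the increasing, strictly concave function
$$R(g)=\int\frac{\lambda^2g}{1+\lambda g}\,\pi(d\lambda).$$

The labels enter through the channel $y=su+\sqrt s\,z$, with $u$ uniform on $\{\bar e_a\}$. Its posterior is $p=\operatorname{softmax}(y)$. Define
$$m(s)=\frac{r^2}{D}\,\mathbb E\|p-\mathbf 1/r\|^2,\qquad \mathcal A(s)=\mathbb E\max_ap_a .$$
Both are strictly increasing, $m$ from $0$ to $r$ and $\mathcal A$ from $1/r$ to $1$.

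### 1.2 Algorithmic set-up

The *spectral threshold* is $\alpha_{\rm sp}=r^2/\int\lambda^2d\pi$. For $\alpha\le\alpha_{\rm sp}$ the algorithm returns a constant labeling. Otherwise, let $s_0$ be the unique positive solution of
$$s=R\Big(\frac{\alpha s}{r(r+s)}\Big).\tag{1.1}$$
Put $\bar X=X/\sqrt d$ and $\Theta=\operatorname{diag}\big(\lambda_j/(1+\alpha\lambda_j/r)\big)$.

1. Form $Y$ from the top $D$ unit eigenvectors of $\bar X\Theta\bar X^\top$, multiplied by $\sqrt{n(s_0+s_0^2/r)}$. Identify its rows with elements of $\mathcal V$ by any isometry.
2. Over a $1/n$-net of orthogonal maps $Q$, maximize $\sum_i\log\sum_ae^{(YQ)_{ia}}$. Set $C^0=YQ$ and $H^{-1}=\Theta\bar X^\top C^0/(r+s_0)$.
3. With $f_t=\operatorname{softmax}-\mathbf 1/r$ acting on rows and $g_t=\alpha m(s_t)/r^2$, iterate
$$H^t=\Lambda_t\big(\bar X^\top f_t(C^t)-b_tH^{t-1}\big),\quad C^{t+1}=\bar XH^t-c_tf_t(C^t),\quad s_{t+1}=R(g_t).\tag{1.2}$$
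Here $\Lambda_t=\operatorname{diag}\big(\lambda_j/(1+\lambda_jg_t)\big)$, $c_t=\int\lambda/(1+\lambda g_t)\,d\pi$ and $b_t=\alpha/r-g_t$.

The output is $\hat\sigma^t_i=\arg\max_aC^t_{ia}$. For fixed $r$ and $t$, the running time is polynomial.

## 2 Main result: Exact accuracy and the gap criterion

**Threshold curve.** Define
$$T(g)=\frac{r^2g}{m(R(g))},\qquad \Phi_\alpha(g)=\frac1{2r^2}\int_0^g\big(\alpha-T(v)\big)\,m(R(v))\,R'(v)\,dv.$$
The curve $T$ is continuous, with $T(0)=\alpha_{\rm sp}$ and $T(g)\ge rg$. Set
$$g_{\rm alg}=\min\{g\ge0:T(g)\ge\alpha\}.$$
Distinct maximizers of $\Phi_\alpha$ give distinct subgradients of the convex function $\alpha\mapsto\max\Phi_\alpha$. Hence the maximizer $g_\star$ is unique for all but countably many $\alpha$.

**Theorem 1 (Learning curves).** *Suppose Assumptions 1 and 2 hold.*

1. *If $\Phi_\alpha$ has a unique maximizer $g_\star$, then, with the supremum taken over all estimators,*
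$$\lim_{d\to\infty}\ \sup_{\hat\sigma}\ \mathbb E\operatorname{Acc}(\hat\sigma)=\mathcal A(R(g_\star)).$$
2. *If $\alpha>\alpha_{\rm sp}$, then $\operatorname{Acc}(\hat\sigma^t)\to\mathcal A(s_t)$ in probability for each $t$, and $s_t\uparrow R(g_{\rm alg})$.*

We say there is a *gap* at $\alpha$ if $g_{\rm alg}$ does not maximize $\Phi_\alpha$.

**Theorem 2 (Gap criterion).** *There is no gap at any $\alpha$ if and only if $T$ is nondecreasing. Otherwise there is a gap on an open interval. Moreover:*

1. *If $r\le4$, then $T$ is strictly increasing for every spectrum.*
2. *If $r\ge5$, then $T$ is strictly increasing under either of the conditions*
$$\rho\le\frac{2r}{r-4}\qquad\text{or}\qquad\Pi(d\lambda)\le\frac r{r-4}\,\frac{d\lambda}\lambda.$$
3. *If $r\ge5$ and $\big(\int\lambda^2d\pi\big)^2>\frac{2r}{r-4}\int\lambda^3d\pi$, there is a gap on an interval immediately below $\alpha_{\rm sp}$.*

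**Remark 1.** When $T$ is strictly increasing, the algorithm comes arbitrarily close to the optimal accuracy at every $\alpha$. This conclusion is unconditional. A gap means that this algorithm is suboptimal. Such gaps are commonly conjectured to be computationally hard, and message passing is optimal among a broad class of first-order methods [5]. We do not prove hardness against all polynomial-time algorithms.

The analytic input to Theorem 2 is the following inequality.

**Proposition 3 (Channel inequality).** *Let $\beta=1-4/r$. Then $m'>0$, $m'(0)=1$, $m''(0)=\beta$, and*
$$m''(s)\le\max\{\beta,0\}\,m'(s)\qquad\text{for all }s\ge0.$$

The argument has four parts.

1. Sections 4.1 and 4.2 show that a new sample or feature sees a finite-dimensional Gaussian channel.
2. Sections 4.3 and 4.4 compute the free energy, show that the overlaps are scalar, and deduce the optimal accuracy.
3. Section 4.5 analyzes the algorithm.
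4. Section 5 derives Theorem 2 from Proposition 3, which is proved in Appendix A.

## 3 Illustrative examples: The effect of the spectrum

Throughout this section $r\ge5$. Proofs are in Appendix B.

| Model | Behavior as the sample size grows |
|---|---|
| Identity | A gap occurs exactly when $\rho>2r/(r-4)$ |
| Power law with exponent one | No gap up to a critical amplitude, at any separation |
| Two levels | A gap can open above the spectral threshold |
| Perturbed power law | Gaps can open and close arbitrarily often |

### 3.1 Identity and power-law models

For $\pi=\delta_\rho$, parts 2 and 3 of Theorem 2 are complementary. The condition $\rho\le2r/(r-4)$ reads $r\le4+2\sqrt{\alpha_{\rm sp}}$, in agreement with [17]. Thus every sufficiently well-separated isotropic mixture has a gap. Spreading the same separation over many scales removes it.

**Proposition 4 (Power law).** *Let $\lambda_j=c/(\delta+j/d)$ with $c,\delta>0$, so that $\rho=c\log(1+1/\delta)$. There is no gap if $c\le r/(r-4)$. There is a gap if $c>(1+2\delta)\,r/(r-4)$.*

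Letting $\delta\to0$ shows that the second constant in Theorem 2(2) is also sharp.

### 3.2 Gaps above the spectral threshold

A few low-noise directions can make weak recovery easy long before the remaining directions become usable.

**Proposition 5 (Two levels).** *For every $r\ge5$ there is a spectrum with two atoms that has no gap for $\alpha\le2\alpha_{\rm sp}$, and has a gap on an interval of larger $\alpha$.*

**Proposition 6 (Many gaps).** *For every $k$ there is a spectrum with the following property for all sufficiently large $r$. There are $\alpha_{\rm sp}<\alpha_1<\dots<\alpha_{k+1}$ such that there is no gap near any $\alpha_i$, while each $(\alpha_i,\alpha_{i+1})$ contains an interval of gaps.*

## 4 Proof of Theorem 1

### 4.1 Gaussian channels

For Gaussian observations $\mathcal Y$, let $F$ be the Kullback–Leibler divergence of their law from pure noise. If one block of $\mathcal Y$ is $\sqrt t\,B+Z$, the I-MMSE identities [13, 22] give
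$$\partial_tF=\tfrac12\mathbb E\|\mathbb E[B\mid\mathcal Y]\|^2,\qquad \partial_t^2F=\tfrac12\mathbb E\|\operatorname{Cov}(B\mid\mathcal Y)\|^2.\tag{4.1}$$

For the channel $S^{1/2}u+z$ with $S\succeq0$, write $\psi(S)$ for this divergence. Let $\mathsf P_S$ be the law of the posterior mean of $u$, and $\mathcal M(S)$ its second moment matrix. The function $\psi$ is convex, $\nabla\psi=\mathcal M/2$, and $\mathcal M$ is increasing in the Loewner order [23]. By symmetry, $\mathcal M(sI)=m(s)I/r^2$. Put
$$\Psi(s)=\frac1{2r^2}\int_0^sm,\qquad \Xi(g)=\frac12\int_0^gR.$$
Both are convex, and differentiation shows that
$$\Phi_\alpha(g)=\alpha\Psi(R(g))+\Xi(g)-\tfrac12gR(g).\tag{4.2}$$

**Lemma 1 (Reduction to eigenvalues).** $D\,\Psi(\operatorname{tr}S/D)\le\psi(S)\le\operatorname{tr}\Psi(S)$.

*Proof.* Averaging $S$ over conjugation by permutations gives $(\operatorname{tr}S/D)I$, so convexity gives the lower bound. For the upper bound, integrate along $t\mapsto\min(S,t)$:
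$$\psi(S)=\frac12\int_0^\infty\operatorname{tr}\big[\mathbf 1_{S>t}\,\mathcal M(\min(S,t))\big]dt\le\frac1{2r^2}\int_0^\infty m(t)\operatorname{tr}\mathbf 1_{S>t}\,dt=\operatorname{tr}\Psi(S).\qquad\square$$

### 4.2 Adding a sample or a feature

Consider the observations
$$\sqrt\tau\,UW^\top+Z,\qquad\sqrt\eta\,U+Z',\qquad\sqrt h\,W+Z''.$$
Call a sequence of such systems *regular* if the following hold.

- We have $d\to\infty$, $n=O(d)$ and $\tau d\to1$, and the spectrum is bounded with limit $\pi$.
- The variables $\eta$ and $h-h_0$ are independent and uniform on $[\epsilon,2\epsilon]$, where $0\le h_0=O(1)$, $\epsilon\to0$ and $d\epsilon\to\infty$.

We allow $n$ and the $\lambda_j$ to be random. All parameters are included in $\mathcal Y$, and $F$ is averaged over them. Estimates valid along every regular sequence hold uniformly, which lets us sum them below.

Hats denote posterior means. Set $G=\tau\hat U^\top\hat U$ and $S=\tau\hat W^\top\hat W$. The matrix $G$ is bounded, and $S$ has bounded moments of every order. Integrating (4.1) over $\eta$ and $h$ gives
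$$\mathbb E\|\operatorname{Cov}(U\mid\mathcal Y)\|^2+\mathbb E\|\operatorname{Cov}(W\mid\mathcal Y)\|^2=O(d/\epsilon)=o(d^2).\tag{4.3}$$
Cauchy–Schwarz, applied to two posterior samples, gives $\|\operatorname{Cov}(U,W)\|^2\le\|\operatorname{Cov}(U)\|\,\|\operatorname{Cov}(W)\|$. Hence
$$\mathbb E\|\mathbb E[UW^\top\mid\mathcal Y]-\hat U\hat W^\top\|^2=o(d^2),\qquad2\tau^2\partial_\tau F=\mathbb E\operatorname{tr}GS+o(1).\tag{4.4}$$

**Lemma 2 (Cavity estimates).** *In a regular system:*

1. *Adding a sample or a feature, raising $\tau$ by $O(d^{-2})$, or raising $h$ by $O(d^{-1})$ changes the existing blocks $\hat U,\hat W$ by $o_P(\sqrt d)$. It therefore changes $G,S$ by $o_P(1)$.*
2. *The joint law of $\mathcal Y$, a new label and its observations changes by $o(1)$ in total variation if $\hat W$ replaces $W$ in generating them. The same holds for a new feature, with $\hat U$ replacing $U$.*
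3. *A new sample raises $F$ by $\mathbb E\psi(S)+o(1)$. If $h_0=0$, a new feature with independent $\lambda\sim\pi$ raises $F$ by $\mathbb E\operatorname{tr}\Xi(G)+o(1)$.*

*Proof.* (1) Each operation is equivalent to an extra Gaussian observation whose signal has mean square norm $O(1)$. Let $f$ be the density of the new posterior of $(U,W)$ with respect to the old one. Then $\mathbb E\log f(U,W)$ is a conditional mutual information of size $O(1)$. Since $\mathbb E(\log f)_-\le1$, we get $\mathbb P(f>L)\le C/\log L$.

The change in $\hat U$ is the old posterior average of $(U-\hat U)f$. The part with $f\le L$ has norm at most $L\|\operatorname{Cov}(U\mid\mathcal Y)\|^{1/2}=o_P(\sqrt d)$. The remainder has expected norm at most $C\sqrt{d/\log L}$ by Cauchy–Schwarz. Let $L\to\infty$. The same argument applies to $W$.

(2) Condition on $\mathcal Y$ and the new label vector $u$. Put $\xi=\sqrt\tau(W-\hat W)u$, and let $\xi'$ be a conditionally independent copy. By (4.3), $\mathbb E\langle\xi,\xi'\rangle^2\to0$.

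The likelihood ratio of $\xi+z$ against $z$ is $\mathbb E_\xi e^{\langle\xi,z\rangle-\|\xi\|^2/2}$. Restricting this average to $\|\xi\|\le L$ costs $O(L^{-2})$ in mean $L^1$ norm. The restricted ratio has variance
$$\mathbb E_{\xi,\xi'}\big[(e^{\langle\xi,\xi'\rangle}-1)\mathbf 1_{\|\xi\|,\|\xi'\|\le L}\big],$$
whose expectation tends to zero. Letting $L\to\infty$ proves the claim. Features are treated identically.

(3) By the chain rule, the increment of $F$ is the expectation of $\mathcal L\log\mathcal L$ with the new observations drawn from pure noise. Here $\mathcal L$ is their likelihood ratio given $\mathcal Y$. By part 2, the replacement changes $\mathcal L$ by $o(1)$ in $L^1$. Jensen's inequality bounds $\mathbb E[\mathcal L\log^2(e+\mathcal L)]$ in both models in terms of the fourth moment of the new signal. By uniform integrability, the two increments differ by $o(1)$.

After replacement, the increment for a sample is $\mathbb E\psi(S+\eta I)$. For a feature it is $\mathbb E\operatorname{tr}\Xi(G+hI)$, because $2\Xi(g)=\int[\lambda g-\log(1+\lambda g)]\,d\pi$. $\square$

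**Lemma 3 (Self-consistency).** *In a regular system with $h_0=0$, we have $S-R(G)\to0$ in probability. If $n/d\to\alpha$, then for every Lipschitz $\chi$,*
$$\frac1n\sum_i\chi(\hat u_i)-\int\chi\,d\mathsf P_S\to0\quad\text{in probability}.$$

*Proof.* Let $\Delta=S-R(G)$. Then
$$\mathbb E\|\Delta\|^2=\frac1d\sum_j\mathbb E\big\langle\Delta,\ \hat w_j\hat w_j^\top-\lambda_j^2G(I+\lambda_jG)^{-1}\big\rangle+o(1).$$
By Lemma 2(1), in term $j$ we may compute $\Delta$ and $G$ without feature $j$. By Lemma 2(2), we may then pass to the replaced model for that feature. This includes its posterior mean, since joint laws at total variation distance $\delta$ have conditional laws at mean distance at most $2\delta$. Bounded moments make all errors $o(1)$.

In the replaced model, $w_j$ is seen through a Gaussian channel with signal-to-noise matrix $G+hI$. The conditional expectation of $\hat w_j\hat w_j^\top$ is therefore $\lambda_j^2G(I+\lambda_jG)^{-1}+o(1)$, so each term is $o(1)$. For the second claim, expand the square in the same way and remove sample $i$. $\square$

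### 4.3 The free energy

Let $F_d(h)$ denote $F$ at $\tau=1/d$, $\eta=0$ and deterministic $h$.

**Lemma 4.** *We have $F_d(0)/d\to D\max\Phi_\alpha$. For all $g,h\ge0$,*
$$\liminf F_d(h)/d\ge D\big[\Phi_\alpha(g)+\tfrac12hR(g)\big].\tag{4.5}$$

*Proof.* Take $\epsilon=d^{-1/2}$. By (4.1), making a system regular changes $F$ by $o(d)$.

*Lower bound.* Put $s=R(g)$ and $q=2\alpha\Psi'(s)$. For $k=0,\dots,n$, consider the system with $k$ samples and $h_0=h+q(1-k/n)$. At $k=0$ we have $F=dD\,\Xi(h+q)+o(d)$. By Lemmas 1 and 2 and convexity of $\Psi$, each step changes $F$ by
$$\mathbb E\psi(S)-\Psi'(s)\,\mathbb E\operatorname{tr}S+o(1)\ge D[\Psi(s)-s\Psi'(s)]+o(1).$$
Sum over $k$ and use $\Xi(h+q)\ge\Xi(g)+\frac s2(h+q-g)$. This gives (4.5).

*Upper bound.* The free energy is Lipschitz in $n$ and, by (4.1), in each $\lambda_j$, with constants $O(1)$. It is also symmetric in the $\lambda_j$. At a cost of $o(d)$, we may therefore draw the $\lambda_j$ independently from $\pi$ and replace $n$ by $n_d$. Here $(n_k)$ has i.i.d. bounded nonnegative integer increments of mean $\alpha$.

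Let $F^{(k)}$ correspond to $n_k$ samples, $k$ features, $\tau=1/k$ and $h_0=0$. Compare both $F^{(k)}$ and $F^{(k+1)}$ with the system having $n_k$ samples, $k$ features and $\tau=1/(k+1)$. For fixed $\delta>0$ and $\delta d\le k<d$, Lemma 2 and (4.4) give
$$F^{(k+1)}-F^{(k)}=\mathbb E\big[\alpha\psi(S)+\operatorname{tr}\Xi(G)-\tfrac12\operatorname{tr}GS\big]+o(1).$$
By Lemmas 1 and 3 and (4.2), this is at most
$$\mathbb E\operatorname{tr}\Phi_\alpha(G)+o(1)\le D\max\Phi_\alpha+o(1).$$
Sum over $k$, use $F^{(\lceil\delta d\rceil)}=O(\delta d)$, and let $\delta\to0$. $\square$

### 4.4 The optimal accuracy

Suppose $g_\star$ is unique and put $s_\star=R(g_\star)$. Note that $g_\star=\alpha m(s_\star)/r^2$, also when $g_\star=0$.

**The overlaps are scalar.** Taking $\tau=t/d$ amounts to dilating the spectrum. By Lemma 4 the limit of $F/d$ becomes
$$D\max_g\big[\alpha\Psi(tR(g))+\Xi(g)-\tfrac12gR(g)\big].$$
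By the envelope theorem, its derivative at $t=1$ is $Dg_\star s_\star/2$. Since $F$ is convex in $t$, the derivatives converge:
$$d^{-2}\,\mathbb E\|\mathbb E[UW^\top\mid\mathcal Y]\|^2\to Dg_\star s_\star.\tag{4.6}$$
This holds both for $\mathcal Y=X$ and for any regular version with $h_0=0$.

By Lemma 4, we can choose $\epsilon\to0$ so slowly that $d\epsilon\to\infty$ and
$$F_d(\epsilon)-F_d(0)\ge\tfrac12dD\epsilon\,(s_\star-o(1)).$$
Work with this regular system. Convexity in $h$ and monotonicity in the available information give $\mathbb E\operatorname{tr}S\ge Ds_\star-o(1)$.

Let $\gamma$ be a uniformly chosen eigenvalue of $G$. Lemma 3, (4.4) and (4.6) yield
$$\liminf\mathbb ER(\gamma)\ge s_\star,\qquad\mathbb E[\gamma R(\gamma)]\to g_\star s_\star.$$
The function $s\mapsto sR^{-1}(s)$ is increasing and strictly convex. The equality case of Jensen's inequality forces every subsequential limit law of $\gamma$ to be $\delta_{g_\star}$. Thus $G\to g_\star I$ and $S\to s_\star I$ in probability. By Lemma 3, the empirical law of the $\hat u_i$ converges to $\mathsf P_{s_\star I}$.

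**Upper bound.** Given $\hat\sigma(X)$, choose the permutation $\varpi$ maximizing $\sum_i(\sqrt\eta\,U+Z')_{i,\varpi(\hat\sigma_i)}$. Since $Z'$ is independent of $(X,U)$ and $n\eta\to\infty$, the labeling $\varpi\circ\hat\sigma$ is correct on a fraction $\operatorname{Acc}(\hat\sigma)-o_P(1)$ of the points. It is a function of $\mathcal Y$, so
$$\mathbb E\operatorname{Acc}(\hat\sigma)\le\mathbb E\,\frac1n\sum_i\max_a(\hat u_{ia}+1/r)+o(1)\to\mathcal A(s_\star).$$

**Lower bound.** We must recover $\hat U$ without the side observations.

**Lemma 5 (Removing a rotation).** *Suppose the empirical law of the rows of $C$ converges in probability in $W_2$ to $\mathsf P$, and $Y=CQ_0+o_P(\sqrt n)$ with $Q_0$ orthogonal. Let $\ell$ be Lipschitz, and suppose $Q\mapsto\int\ell(xQ)\,\mathsf P(dx)$ is maximized exactly at the permutations. If $Q$ maximizes $\sum_i\ell((YQ)_i)$ over a $1/n$-net, then $YQ=C\varpi+o_P(\sqrt n)$ for a permutation matrix $\varpi$.*

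*Proof.* The objective divided by $n$ is uniformly within $o_P(1)$ of $\int\ell(xQ_0Q)\,\mathsf P(dx)$. By compactness, $Q_0Q$ approaches the set of maximizers. $\square$

If $s_\star=0$, every estimator has accuracy at least $\mathcal A(0)=1/r$. Otherwise, (4.4), both versions of (4.6), and orthogonality of conditional expectations give
$$\mathbb E[UW^\top\mid X]=\hat U\hat W^\top+o_P(d).$$
The $D$ nonzero singular values of $\hat U\hat W^\top$ are $d\sqrt{g_\star s_\star}+o_P(d)$. The leading left singular vectors of $\mathbb E[UW^\top\mid X]$, multiplied by $\sqrt{dg_\star}$, therefore form a matrix $Y=\hat UQ_0+o_P(\sqrt n)$.

Apply Lemma 5 with $-\ell$ equal to the distance from the simplex $\operatorname{conv}\{\bar e_a\}$. This simplex is the support of $\mathsf P_{s_\star I}$, and an orthogonal map sending it into itself permutes its vertices. We thus recover $\hat U$ from $X$, up to a permutation and an error $o_P(\sqrt n)$. Ties have $\mathsf P_{s_\star I}$-measure zero, so the rowwise argmax has expected accuracy at least $\mathcal A(s_\star)-o(1)$. This proves part 1.

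### 4.5 The accuracy of the algorithm

**An auxiliary run.** Start (1.2) from $C^0=s_0U+\sqrt{s_0}Z'$ and $H^{-1}=0$. Besides softmax steps, allow *linear steps*, for which
$$f_t(x)=\frac x{r+s_t},\qquad g_t=\frac{\alpha s_t}{r(r+s_t)}.$$
For either kind of step, evaluation at $s_tu+\sqrt{s_t}z$ gives
$$\alpha\,\mathbb E[f_tu^\top]=\alpha\,\mathbb E[f_tf_t^\top]=g_tI,\qquad\alpha\,\mathbb E\nabla f_t=b_tI.$$

The state evolution theorem [11, 15] states the following for any fixed number of these Lipschitz steps. The joint empirical laws of the rows of $(U,C^0,C^1,\dots)$ and of $(H^0,H^1,\dots)$ converge in probability in $W_2$. The limiting rows of $C^t$ and $H^t$ are
$$s_tu+\xi_t\qquad\text{and}\qquad h_t=\frac{\lambda(g_tw+\xi_t')}{1+\lambda g_t},$$
where $\lambda\sim\pi$ and $w\sim\mathcal N(0,\lambda I)$. The noises are centered Gaussian and independent of the signals, with
$$\mathbb E\,\xi'_t\xi_{t'}'^{\top}=\alpha\,\mathbb Ef_tf_{t'}^\top,\qquad\mathbb E\,\xi_{t+1}\xi_{t'+1}^\top=\mathbb Eh_th_{t'}^\top.$$
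The initial noise $\xi_0$ is independent of the later ones. In particular $\xi_t\sim\mathcal N(0,s_tI)$.

**The linear phase.** Take $t_0$ linear steps. By (1.1), the parameters stay at $s_0,g_0,b_0,c_0$. By state evolution, the limiting mean square differences of consecutive iterates contract at each step by the factor
$$\kappa=\frac\alpha{(r+s_0)^2}\int\frac{\lambda^2\,d\pi}{(1+\lambda g_0)^2}\le\frac\alpha{(r+s_0)^2}\frac{s_0}{g_0}=\frac r{r+s_0}<1.$$
By a diagonal argument, let $t_0\to\infty$ so slowly that state evolution remains valid, also for any fixed number of subsequent softmax steps. With $C=C^{t_0}$, equation (1.2) gives
$$H^{t_0-1}=\frac{\Theta\bar X^\top C}{r+s_0}+o_P(\sqrt n),\qquad\bar X\Theta\bar X^\top C=\zeta(b_0)\,C+o_P(\sqrt n),\tag{4.7}$$
where
$$\zeta(b)=\frac\alpha b+\int\frac{\lambda\,d\pi}{1+\lambda(\alpha/r-b)},\qquad0<b<\alpha/r.$$

**The eigenvalue $\zeta(b_0)$ is an outlier.** Discarding coordinates with $\lambda_j=0$, write
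$$d^{-1}\|Z\Theta^{1/2}\|_{\rm op}^2=\max_{\|x\|=1,\,y}\big\{2d^{-1/2}\langle x,Zy\rangle-y^\top\Theta^{-1}y\big\}.$$
By the Sudakov–Fernique inequality, replacing $\langle x,Zy\rangle$ by $\|y\|\langle x,z\rangle+\langle y,z'\rangle$ can only increase the expected maximum. Now use $2d^{-1/2}\|y\|\|z\|\le b\|y\|^2+\|z\|^2/(bd)$ and maximize over $y$. The expectation is at most $\zeta(b)+o(1)$. Gaussian concentration gives the same bound in probability.

Since $\zeta'(b_0)=\alpha(\kappa-1)/b_0^2<0$, some $b$ has $\zeta(b)<\zeta(b_0)$. The signal has rank at most $D$, so the $(D+1)$st eigenvalue of $\bar X\Theta\bar X^\top$ is at most $\zeta(b)+o_P(1)$. Combining this with (4.7) and $C^\top C/n\to(s_0+s_0^2/r)I$ shows that $Y=CQ_0+o_P(\sqrt n)$ for an orthogonal $Q_0$.

**The softmax phase.** Let $\ell(x)=\log\sum_ae^{x_a}$. The limiting row law $\mathsf P$ of $C$ has density proportional to $e^{\ell(x)-\|x\|^2/(2s_0)}$. Hence $\int[\ell(x)-\ell(xQ)]\,\mathsf P(dx)$ is a Kullback–Leibler divergence. It vanishes exactly when $Q$ permutes the mixture centers.

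By Lemma 5 and (4.7), the initialization of Section 1.2 agrees with $(C^{t_0},H^{t_0-1})$ up to a permutation and $o_P(\sqrt n)$. Softmax steps commute with permutations and have Lipschitz constant $O_P(1)$, so the agreement persists for any fixed number of steps. State evolution gives $\operatorname{Acc}(\hat\sigma^t)\to\mathcal A(s_t)$.

Finally, the posterior mean is at least as good as the linear estimator, so $m(s)\ge rs/(r+s)$. The increasing map $s\mapsto R(\alpha m(s)/r^2)$ therefore exceeds $s$ on $(0,s_0)$. Its iterates from $s_0$ increase to its smallest positive fixed point, which is $R(g_{\rm alg})$. $\square$

## 5 Proof of Theorem 2

If $T$ is nondecreasing, $\Phi_\alpha$ increases up to $g_{\rm alg}$ and is nonincreasing afterwards. So there is no gap.

Conversely, suppose $T(g_1)>T(g_2)$ with $g_1<g_2$. Let $\alpha_0=\max_{[0,g_2]}T$, attained at some $g_3<g_2$. Then $\Phi_{\alpha_0}(g_2)>\max_{[0,g_3]}\Phi_{\alpha_0}$. This strict inequality persists for $\alpha$ slightly below $\alpha_0$, where $g_{\rm alg}\le g_3$. Thus
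$$\text{there is a gap on an interval immediately below }\max_{[0,g_2]}T.\tag{5.1}$$

For the remaining claims, fix $g>0$ and put $s=R(g)$ and $y=\lambda g/(1+\lambda g)$. Then
$$s=\int y\,d\Pi,\qquad gR'(g)=\int y(1-y)\,d\Pi,\qquad T'(g)>0\iff gR'(g)<\frac{m(s)}{m'(s)}.\tag{5.2}$$

*Part 1.* By Proposition 3, $m$ is concave. Hence $m(s)/m'(s)\ge s>gR'(g)$.

*Part 2.* Proposition 3 gives $m'(t)\ge m'(s)e^{-\beta(s-t)}$ for $t\le s$. Integrating,
$$\frac{m(s)}{m'(s)}\ge\frac{1-e^{-\beta s}}\beta>s-\frac{\beta s^2}2.\tag{5.3}$$
If $\rho\le2/\beta$, Cauchy–Schwarz gives $gR'(g)\le s-s^2/\rho\le s-\beta s^2/2$, as required.

Under the second condition, $\Pi$ takes the form $f(y)\,dy/(y(1-y))$ with $0\le f\le1/\beta$. Thus $gR'(g)=\int_0^1f\,dy$ and $s=\int_0^1f\,dy/(1-y)$. For a given $\int f$, the latter integral is smallest when $f=1/\beta$ on an interval starting at zero. That choice is excluded because $\Pi$ has finite mass. Therefore $s>-\beta^{-1}\log(1-\beta gR'(g))$, that is, $gR'(g)<(1-e^{-\beta s})/\beta$. Now apply (5.3).

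*Part 3.* With $M_k=\int\lambda^kd\pi$, Proposition 3 gives
$$\frac{m(R(g))}g=M_2+\Big(\frac\beta2M_2^2-M_3\Big)g+o(g).$$
The hypothesis says that $T'(0)<0$, so $\max\Phi_{\alpha_{\rm sp}}>0$. The maximum stays positive for slightly smaller $\alpha$, where $g_{\rm alg}=0$. $\square$

## References

[1] M. Aizenman, R. Sims, S. Starr. Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B*, 2003.

[2] J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.

[3] J. Behne, G. Reeves. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. *AISTATS*, 2022.

[4] A. Carpentier, N. Verzelen. Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023.

[5] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

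[6] H.-B. Chen, J.-C. Mourrat, J. Xia. Statistical inference of finite-rank tensors. *Ann. H. Lebesgue*, 2022.

[7] X. Chen, A. Y. Zhang. Achieving optimal clustering in Gaussian mixture models with anisotropic covariance structures. *NeurIPS*, 2024.

[8] D. Davis, M. Díaz, K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

[9] Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference*, 2017.

[10] B. Even, C. Giraud, N. Verzelen. Computation-information gap in high-dimensional clustering. *COLT*, 2024.

[11] C. Gerbelot, R. Berthier. Graph-based approximate message passing iterations. *Inf. Inference*, 2023.

[12] A. Guionnet, J. Ko, F. Krzakala, L. Zdeborová. Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

[13] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

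[14] C. Huang, Y. Gu. Minimax-optimal covariance projected spectral clustering for high-dimensional nonspherical mixtures. arXiv:2502.02580.

[15] A. Javanmard, A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Inf. Inference*, 2013.

[16] M. Lelarge, L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Relat. Fields*, 2019.

[17] T. Lesieur, C. De Bacco, J. Banks, F. Krzakala, C. Moore, L. Zdeborová. Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. *Allerton*, 2016.

[18] L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

[19] M. Mondelli, R. Venkataramanan. Approximate message passing with spectral initialization for generalized linear models. *AISTATS*, 2021.

[20] A. Montanari, R. Venkataramanan. Estimation of low-rank matrices via approximate message passing. *Ann. Statist.*, 2021.

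[21] E. Mossel, A. Sly, Y. Sohn. Exact phase transitions for stochastic block models and reconstruction on trees. *STOC*, 2023.

[22] M. Payaró, D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.

[23] G. Reeves, H. Pfister, A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. *ISIT*, 2018.

[24] F. Ricci-Tersenghi, G. Semerjian, L. Zdeborová. Typology of phase transitions in Bayesian inference problems. *Phys. Rev. E*, 2019.

[25] A. Sly. Reconstruction for the Potts model. *Ann. Probab.*, 2011.

[26] Y. Zhang, M. Mondelli. Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods. *NeurIPS*, 2024.

## Appendix A Proof of the channel inequality (Proposition 3)

Notation in this appendix is local. Primes denote derivatives in $x$, and dots denote derivatives in $s$. For $s>0$, let $\xi=e^{\sqrt sz-s/2}$ with $z$ scalar, and set
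$$\varphi(x)=\mathbb E\exp(-e^x\xi),\qquad k=-\varphi'/\varphi,\qquad\nu(x)=k(x+s)-k(x),\qquad\omega=\nu'/\nu.$$

### A.1 Pointwise bounds

**Lemma 6.** *We have $0<k\le e^x$, $k'=k(1-\nu)$, and*
$$0<\nu<1,\qquad0\le\omega\le1-\nu,\qquad k(1-2\nu-\omega)\le\nu^2.$$

*Proof.* The Gaussian shift identity $\mathbb E[\xi f(\xi)]=\mathbb Ef(e^s\xi)$ gives $k(x)=e^x\varphi(x+s)/\varphi(x)$. This proves the first two claims.

Next we show that $k$ is convex. Writing $\varphi$ as a Gaussian convolution shows that $s^3(\log\varphi)'''$ is the third central moment of a density $q\propto e^{-V}$, where $V(t)$ is $e^t$ plus a quadratic. Let $c$ be its mean. The function $y\mapsto V(c+y)-V(c-y)$ vanishes at zero and is strictly convex on $y>0$. So $\Delta(y)=q(c+y)-q(c-y)$ changes sign at most once, from positive to negative. Since $\int_0^\infty y\Delta=0$, it does so at some $y_0$. The third central moment is then $\int_0^\infty y(y^2-y_0^2)\Delta\le0$, and $k''\ge0$.

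Since $k$ is positive and convex with $k(-\infty)=0$, we have $k'>0$. It follows that $0<\nu<1$ and $\nu'\ge0$. With $\nu_+=\nu(x+s)$,
$$\nu'=\nu(1-\nu)-(k+\nu)(\nu_+-\nu).$$
As $\nu_+\ge\nu$, this gives $\omega\le1-\nu$.

Finally, $(\log k)'=1-\nu$ is nonincreasing, so $k(x)k(x+2s)\le k(x+s)^2$. Equivalently, $\nu_+-\nu\le\nu^2/k$. Substitution in the last display gives the remaining bound. $\square$

### A.2 Integral identities

Write $\langle f\rangle=\int_{\mathbb R}f\varphi^re^{-x}dx$. The channel is equivalent to observing $\sqrt s\,e_\sigma+z$ in $\mathbb R^r$. Under pure noise, the likelihood ratios of the $r$ labels are independent copies $\xi_a$ of $\xi$. Using $1/t=\int e^x\exp(-e^xt)\,dx$, we obtain
$$1-\mathbb E\|p\|^2=(r-1)\,\mathbb E\frac{\xi_1\xi_2}{\sum_a\xi_a}=(r-1)\langle k^2\rangle.$$
Hence $m=r-r^2\langle k^2\rangle$.

Put $b=r/2$ and $a=k(k+\nu)$. The heat equation gives $\dot\varphi=\frac12(\varphi''-\varphi')=\frac12a\varphi$, and therefore
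$$\dot k=-\tfrac12a',\qquad\dot a=\tfrac12\big(a''-(2k+1)a'\big).$$
We use the rules $\partial_s\langle f\rangle=\langle\dot f+baf\rangle$ and $\langle f'\rangle=\langle(1+rk)f\rangle$. Every $f$ below is $O(e^{2x})$ at $-\infty$ and grows at most exponentially at $+\infty$, where $\varphi$ decays faster than any exponential. These bounds are uniform for bounded $s$, and they justify both rules and the limit $s\downarrow0$.

A first differentiation gives
$$\dot m/r^2=\langle a^2+(b-1)ak^2\rangle=\langle k^2(k+\nu)(bk+\nu)\rangle>0.\tag{A.1}$$
For the second, apply $\langle f\dot a\rangle=\langle-\frac12f'a'+(b-1)kfa'\rangle$ with $f=2a+(b-1)k^2$:
$$\ddot m/r^2=\big\langle-a'^2+(b-1)k^2(bk-1+2\nu)a'+bk^3(k+\nu)^2(bk+\nu)\big\rangle.$$

Put $v=1-\nu+\omega$, so that $a'=2k^2(1-\nu)+k\nu v$. Then $\beta\dot m-\ddot m=r^2\langle J\rangle$, where
$$\begin{aligned}J={}&k^2\nu^2(\beta+v^2)+k^3\nu\big[\beta(b+1)+(b+3-(2b+2)\nu)v-b\nu^2\big]\\&+k^4\big[b-2+4(1-\nu)^2+2(b-1)(1-2\nu)(1-\nu)-b(b-1)\nu v-b(b+2)\nu^2\big]\\&-k^5\big[2b(b-1)+3b\nu\big]-b^2k^6.\end{aligned}$$
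Integration by parts applied to $k^i\nu^j$, with $i\ge2$, gives $\langle N_{ij}\rangle=0$ for
$$N_{ij}=k^i\nu^j\big[i(1-\nu)+j\omega-1-rk\big].$$
Comparing powers of $k$ verifies the polynomial identity
$$J-\tfrac b2N_{50}-bN_{40}-\tfrac14N_{41}-\big(b+\tfrac3r\big)N_{31}+\big(\tfrac b2+\tfrac5{4r}\big)N_{32}-\tfrac12N_{22}=k^2\nu\,(C_0+C_1k+C_2k^2),\tag{A.2}$$
with
$$\begin{aligned}C_0&=\nu\big[\beta+\tfrac14+(v-\tfrac12)^2\big],\qquad C_2=\tfrac14(r-1)^2(1-\nu-\omega),\\C_1&=r\nu\big(1-\tfrac\nu4-\tfrac\omega2\big)+(3-2\nu)v-1-\tfrac1r\big[10-\tfrac{23}2\nu+\tfrac{15}4\nu^2+(3-\tfrac52\nu)\omega\big].\end{aligned}$$

As $s\downarrow0$, we have $k\to e^x$ and $\nu\to0$. Thus (A.1) gives $\dot m(0)=1$, and (A.2) gives $\ddot m(0)=\beta$.

### A.3 Positivity

Lemma 6 gives $C_2\ge0$ for every $r$.

**The case $r\ge4$.** Here $C_0\ge\nu/4$. In $C_1$, the coefficient of $r$ and the square bracket are both nonnegative. So $C_1$ is at least its value at $r=4$, which gives
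$$C_1+\tfrac12(1-2\nu-\omega)\ge\tfrac78\nu+\tfrac1{16}\nu^2+\big(\tfrac74-\tfrac{27}8\nu\big)\omega.$$
The right side is affine in $\omega$ and nonnegative at $\omega=0$. At $\omega=1-\nu$ it equals $\frac74-\frac{17}4\nu+\frac{55}{16}\nu^2$, which has negative discriminant. Hence $C_1\ge-\frac12(1-2\nu-\omega)$.

If $\nu\ge\frac12$, this gives $C_1\ge0$. If $\nu<\frac12$, Lemma 6 gives $C_0+C_1k\ge\nu/4-\nu^2/2\ge0$. So (A.2) is nonnegative, and $\ddot m\le\beta\dot m$.

**The cases $r=2,3$.** The difference $C_1-(2-10/r)$ equals, respectively,
$$\tfrac{11}4\nu-\tfrac38\nu^2+\tfrac32\omega-\tfrac74\nu\omega\qquad\text{and}\qquad\tfrac{11}6\nu+2\omega-\tfrac83\nu\omega.$$
Both are nonnegative on $[0,1]^2$. Add $|\beta|$ times the integrand of (A.1) to (A.2). With $c=(4-r)/2\in\{1,\frac12\}$, we obtain
$$-\ddot m/r^2\ge\big\langle k^2(\nu^2/4-ck\nu+ck^2)\big\rangle\ge c\,\big\langle k^2(k-\nu/2)^2\big\rangle\ge0.\qquad\square$$

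## Appendix B Proofs for the examples

Any nonzero finite measure $\Pi$ with compact support in $(0,\infty)$ becomes a signal measure after dilating $\lambda$ by $\int\lambda^{-1}d\Pi$. This only rescales $g$ and $\alpha$, so we may specify $\Pi$ without normalizing it. By Proposition 3, $e^{-s}m'(s)$ is nonincreasing and starts at $1$. In particular $m(s)\le e^s-1$.

### B.1 The power-law model (Proposition 4)

Here $\Pi(d\lambda)=c\,d\lambda/\lambda$ on $[c/(1+\delta),c/\delta]$, and $M_2^2/M_3=2c/(1+2\delta)$. Apply parts 2 and 3 of Theorem 2. $\square$

### B.2 The two-level model (Proposition 5)

Fix $\rho_0>2/\beta$ and take $\Pi=\rho_0\delta_1+L^{-1/2}\delta_L$. Then
$$R(g)=\frac{\rho_0g}{1+g}+\frac{\sqrt L\,g}{1+Lg},\qquad T(0)\le\frac{r^2}{\sqrt L}.$$
As $L\to\infty$, $T$ converges pointwise on $(0,\infty)$ to the curve for $\rho_0\delta_1$. That curve has negative derivative at zero. So for large $L$, $T$ is not monotone and there is an interval of gaps.

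Suppose now that $g>0$ and $T(g)\le2T(0)$. Since $m(s)\le Cs$ on $[0,\rho_0+1]$, we have $R(g)/g\ge\sqrt L/(2C)$. For large $L$, the second term of $R$ is therefore at least half of $s=R(g)$. It follows that $\int y^2d\Pi\ge\sqrt L\,s^2/4\ge\beta s^2/2$, and (5.2)–(5.3) give $T'(g)>0$.

Thus $T$ is increasing wherever it is at most $2T(0)$. For $\alpha\le2T(0)$, this makes $g_{\rm alg}$ the unique maximizer of $\Phi_\alpha$. $\square$

### B.3 The perturbed power-law model (Proposition 6)

We first take the limit of $m$ as $r\to\infty$. Condition on the true label's coordinate and apply Jensen's inequality to the others. With $\xi$ as in Appendix A,
$$\mathbb E\|p\|^2=\mathbb Ep_\sigma\ge\mathbb E\frac{e^s\xi}{e^s\xi+r-1}.$$
Fatou's lemma and the bound $m(s)\le e^s-1$ give $m(s)\to e^s-1$. Since $e^{-s}m'(s)$ is nonincreasing from $1$, also $m'(s)\to e^s$ uniformly on bounded intervals.

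Take $\Pi(d\lambda)=(1-\varepsilon q(\lambda))\,d\lambda/\lambda$ on $[\delta,1]$, where $\delta<\frac12$ and $q$ is bounded and supported in $[\frac12,1]$. With $v=g/(1+g)$,
$$R(g)=\log\frac{1+g}{1+\delta g}-\varepsilon vP(v),\qquad P(v)=\int\frac{q(\lambda)\,d\lambda}{1-(1-\lambda)v}.$$
These functions $P$ are dense in $C^1[0,1]$. Indeed, their closure is a linear space containing $v\mapsto(1-tv)^{-1}$ for $t\in[0,\frac12]$. It therefore contains the $t$-derivatives at zero, which give all monomials.

Choose $q$ so that the following hold:

- $P(0)<1$ and $P(1)>k+1$;
- $P$ meets each level $1,\dots,k+1$ exactly once, with positive derivative;
- $P$ is not monotone between any two consecutive such points.

These conditions are open in $C^1[0,1]$. At $\delta=0$ and $r=\infty$, the curve $T/r^2$ becomes
$$T_\varepsilon=\frac v{v-1+e^{-\varepsilon vP(v)}}=1+\varepsilon P(v)+O(\varepsilon^2)\quad\text{in }C^1[0,1].$$
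Fix $\varepsilon$ so small that $\Pi\ge0$ and $T_\varepsilon$ has the same three properties for the levels $1+\varepsilon i$.

As $\delta\to0$ and $r\to\infty$, the curve $T/r^2$ converges to $T_\varepsilon$ uniformly for bounded $g$, and in $C^1$ on compact subsets of $(0,\infty)$. Moreover $T/r^2\ge T_\varepsilon$ everywhere, which excludes further crossings at large $g$.

So for one small $\delta$ and all large $r$, we have $T(0)<\alpha_1$, and $T$ crosses each level $\alpha_i=r^2(1+\varepsilon i)$ exactly once, transversally. There is therefore no gap near $\alpha_i$. Between consecutive crossings $T$ is not monotone, and (5.1) gives an interval of gaps inside $(\alpha_i,\alpha_{i+1})$. $\square$
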